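# Convex Semi-Infinite Programming: The Limits of Explicit Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex Semi-Infinite Programming (SIP) problems with analytic data and an interval as index set. The problems have immobile points, all interior, so the Slater condition fails. At a feasible point with finitely many active indices, an optimality condition is said to have order $k$ if it uses only the immobility orders and derivatives of order at most $k$ in the decision variable. For each $k$ there is a weakest sufficient and a strongest necessary condition of order $k$.

We determine both for $k=1,2$ and show that they are linear programming tests. For every $k\ge3$, testing them is $\forall\mathbb R$-hard and $\exists\mathbb R$-hard respectively, even for polynomial data with a single immobile point of order one. Moreover, the weakest sufficient condition then has, in general, no semidefinite representation. For $k=3$, immobility order one and a nondegeneracy assumption, we find both conditions explicitly and show that the complexity bounds are exact. Finally, every finite order necessary condition of general nonlinear programming, when applied through the Implicit Optimality Criterion, holds whether or not the point is optimal.

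**Key words:** semi-infinite programming, immobility order, the Slater condition, optimality conditions, computational complexity

## 1 Introduction

A convex SIP problem asks for the minimum of a convex function $c(x)$ subject to convex constraints $f(x,t)\le0$ indexed by a compact set $T$. Under the Slater condition, first derivatives decide whether a feasible point is optimal (see the survey [7]). Without it they need not, and one may try derivatives of higher order.

For an interval $T$, Kostyukova, Tchemisova and Yermalinskaya [12] introduced immobile points and their immobility orders. Their Implicit Optimality Criterion replaces the SIP problem by a finite Nonlinear Programming (NLP) problem. From it, Kostyukova and Tchemisova [9] derived explicit conditions of the first and second order. They suggested two ways to improve these conditions: to apply other results on degenerate NLP problems, and to exploit the special structure of their NLP problem.

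Later work gave further sufficient conditions, as well as criteria for analytic and faithfully convex constraints [8, 10, 11]. An earlier theory without constraint qualifications is due to Ben-Tal, Kerzner and Zlobec [5]. An exact criterion must use more than a fixed number of derivatives in $x$ at the tested point. To our knowledge, it has not been determined how much a fixed number of derivatives can achieve.

That is the subject of this paper. Up to order two, the best conditions are linear programming tests. From order three on, they contain the solvability problem for arbitrary systems of real polynomial equations. This happens although all the problems involved are convex and their immobility orders are given.

Asking what a Taylor polynomial implies for all functions that share it is a classical idea; for unconstrained extrema see Barone-Netto [4]. Hardness results for optimality tests in nonconvex optimization are due to Murty and Kabadi [13] and to Anandkumar and Ge [2]. Our examples make a polynomial convex by adding a large convex term, as Ahmadi et al. [1] do. Here that term must also leave the Taylor polynomial and the immobility orders unchanged.

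Section 2 defines conditions of order $k$. Section 3 describes the best conditions and proves the lower bounds. Section 4 compares them with the conditions of [9], and Section 5 states what remains open.

## 2 Immobile Points, Immobility Orders and Conditions of Finite Order

We work with problems

$$c(x)\to\min,\qquad \text{s.t. } f(x,t)\le0,\quad t\in T=[t_*,t^*],\tag{2.1}$$

where $c$ is convex and real analytic on $\mathbb R^n$. The function $f$ is *admissible*: it is real analytic near $\mathbb R^n\times T$ and convex in $x$ for each $t\in T$.

Let $X$ be the feasible set. We write $f^{(s)}=\partial^sf/\partial t^s$. The symbols $\nabla$, $\partial_v$ and $d^i$ denote the gradient, the directional derivative and the $i$-th differential in $x$. A prime denotes transposition. The tested point is moved to the origin.

**Assumption 2.1** *The point $x^0=0$ is feasible, and its active set $\{t\in T:f(0,t)=0\}=\{t_j,\ j\in I\}$ is finite.*

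The *immobility order* $q(t)$ [12] is defined by letting $q(t)+1$ be the least multiplicity of $t$ as a zero of $f(x,\cdot)$, over all $x\in X$. The point $t$ is *immobile* if $q(t)>-1$. Immobile points are active, and they exclude the Slater condition.

**Assumption 2.2** *There is at least one immobile point, and $t_*,t^*$ are not immobile.*

Both assumptions are in force throughout. Put $q_j=q(t_j)$. The numbers $q_j+1$ are even, so

$$w(t)=\prod_{j\in I}(t-t_j)^{q_j+1}\ge0 .$$

The NLP problem of the Implicit Optimality Criterion is

$$c(x)\to\min,\qquad \text{s.t. } h_{js}(x)=0,\ \ 0\le s\le q_j,\qquad g_j(x)\le0,\quad j\in I,\tag{2.2}$$

where $h_{js}(x)=f^{(s)}(x,t_j)$ and $g_j(x)=f^{(q_j+1)}(x,t_j)$. Its equalities say that $w$ divides $f(x,\cdot)$. When they hold, the value of $f(x,\cdot)/w$ at $t_j$ is a fixed positive multiple of $g_j(x)$. Every $x\in X$ is feasible in (2.2). Let $J_A=\{j\in I:g_j(0)=0\}$.

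We need three standard facts.

**(F1)** Let $\varphi(\sigma,t)$ be continuously differentiable, with $\varphi(0,\cdot)\le0$ on $T$ and $\partial\varphi(0,t)/\partial\sigma<0$ wherever $\varphi(0,t)=0$. Then $\varphi(\sigma,\cdot)<0$ on $T$ for all small $\sigma>0$. This follows from compactness of $T$.

**(F2)** Some $\bar x\in X$ has $g_j(\bar x)<0$ for all $j\in I$. Indeed, for each $j$ there is $x^j\in X$ with $g_j(x^j)<0$. Let $\bar x$ be the mean of these points, divide Jensen's inequality by $w$, and let $t\to t_j$.

**(F3)** There are $\gamma_j\ge0$ with $\sum_j\gamma_j=1$ and $\sum_j\gamma_j\nabla f(0,t_j)=0$. Otherwise Gordan's theorem and (F1) would give a Slater point. By convexity, every admissible $\tilde f$ with the same values and gradients as $f$ at $x=0$ satisfies

$$\sum_{j\in I}\gamma_j\tilde f(x,t_j)\ge0,\qquad x\in\mathbb R^n.\tag{2.3}$$

For $k\ge1$, let $P_k(\cdot,t)$ be the Taylor polynomial of degree $k$ of $f(\cdot,t)$ at $0$.

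**Definition 2.1** *Two problems (2.1) are $k$-equivalent if they have the same function $P_k$ on $\mathbb R^n\times T$, the same immobility orders, and objectives with the same Taylor polynomial of degree $k$ at $0$. A condition has order $k$ if it gives the same answer on any two $k$-equivalent problems.*

Such a condition may use any number of derivatives in $t$, at any points of $T$. The explicit conditions in [9] have order at most two. Consider the following two conditions of order $k$:

- $(S_k)$: $x^0$ is optimal in every problem $k$-equivalent to (2.1);
- $(N_k)$: $x^0$ is optimal in at least one problem $k$-equivalent to (2.1).

Condition $(S_k)$ is sufficient for optimality, and every sufficient condition of order $k$ implies it. Condition $(N_k)$ is necessary, and it implies every necessary condition of order $k$. In this sense they are the best conditions of order $k$ for our class of problems.

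## 3 Best Possible Explicit Optimality Conditions

### 3.1 Reduction to a cone of directions

Let $\Xi_k$ be the set of $\xi\in\mathbb R^n$ for which there is an admissible $\tilde f$, with Taylor polynomial $P_k$, such that

$$w\ \text{ divides }\ \tilde f(\sigma\xi,\cdot)\quad\text{for all }\sigma\in\mathbb R.\tag{3.1}$$

Put also

$$Z_k=\{\xi:\ d^ih_{js}(0)[\xi,\dots,\xi]=0,\ \ 1\le i\le k,\ 0\le s\le q_j,\ j\in I\},$$

$$D=\{\xi:\ \xi'\nabla g_j(0)<0,\ j\in J_A\}.$$

Thus $\xi\in Z_k$ means that (3.1) holds with $P_k$ in place of $\tilde f$. Differentiation in $\sigma$ gives $0\in\Xi_k\subset Z_k$. These three sets are the same for all $k$-equivalent problems.

Once $\xi$ is fixed, $x_\perp$ denotes the component of $x$ orthogonal to $\mathbb R\xi$.

**I. From problems to directions.** Let $x\in X$. Then $h_{js}(\sigma x)=0$ for $\sigma\in[0,1]$, and hence for all $\sigma$ by analyticity. So $x\in\Xi_k\subset Z_1$. In the inequality

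$$f(x,t)\ge f(0,t)+x'\nabla f(0,t)$$

each term is therefore divisible by $w$. Dividing and letting $t\to t_j$ gives $x'\nabla g_j(0)\le g_j(x)\le0$ for $j\in J_A$. With $\bar x$ from (F2), we obtain

$$(1-\varepsilon)x+\varepsilon\bar x\in\Xi_k\cap D,\qquad x\in X,\quad 0<\varepsilon\le1.\tag{3.2}$$

If $x^0$ is not optimal, some $x\in X$ has $x'\nabla c(0)<0$. Then (3.2) gives $\xi\in\Xi_k\cap D$ with $\xi'\nabla c(0)<0$. If $x^0$ is optimal, then $\xi=\bar x\in\Xi_k\cap D$ has $\xi'\nabla c(0)\ge0$. Both conclusions apply to any $k$-equivalent problem.

**II. From directions to problems.** Let $\xi\in\Xi_k\cap D$, and take $\tilde f$ as in (3.1). The function

$$\hat f(x,t)=\tilde f(x,t)+|x_\perp|^{2k}$$

is admissible and has Taylor polynomial $P_k$. By (2.3), its feasible set $\hat X$ lies in $\mathbb R\xi$.

The quotient $\varphi(\sigma,t)=\hat f(\sigma\xi,t)/w(t)$ is analytic, and convex in $\sigma$. We have $\varphi(0,\cdot)\le0$, with zeros exactly at $t_j$, $j\in J_A$. At these zeros $\partial\varphi/\partial\sigma<0$, because $\xi\in D$. By (F1), $\varphi(\sigma,\cdot)<0$ on $T$ for small $\sigma>0$.

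So $w$ divides $\hat f(x,\cdot)$ for all $x\in\hat X$, and for some $x\in\hat X$ the quotient has no zeros. The immobility orders are therefore unchanged, and the problem with data $(c,\hat f)$ is $k$-equivalent to (2.1).

If $\xi'\nabla c(0)<0$, then $x^0$ is not optimal in this problem. If $J_A\neq\emptyset$, convexity gives $\varphi(\sigma,t_j)>0$ for $\sigma<0$ and $j\in J_A$. Then $\hat X\subset\mathbb R_+\xi$, and $x^0$ is optimal whenever $\xi'\nabla c(0)\ge0$. If $J_A=\emptyset$, we may take $\xi=0$, which gives $\hat X=\{0\}$.

Parts I and II prove the following theorem.

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, for every $k\ge1$:*

1. *$(S_k)$ holds if and only if $\xi'\nabla c(0)\ge0$ for all $\xi\in\Xi_k\cap D$;*
2. *$(N_k)$ holds if and only if $\xi'\nabla c(0)\ge0$ for some $\xi\in\Xi_k\cap D$.*

*The set $\Xi_k\cap D$ is nonempty.*

**Remark 3.1** Every optimal $x^0$ satisfies $(S_k)$ for large $k$. Indeed, the decreasing algebraic sets $Z_k$ stabilize, by the Hilbert basis theorem. For $\xi\in D$ in the limit set, $f$ itself satisfies (3.1). So $\sigma\xi\in X$ for small $\sigma>0$ by (F1), and $\xi'\nabla c(0)\ge0$. In contrast, if $J_A=\emptyset$, then $(N_k)$ holds for every $k$ and every objective.

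### 3.2 Conditions of the first and second order

For $k\le2$ the function $P_k$ is itself admissible, so $\Xi_k=Z_k$. The set $Z_1$ is given by linear equations. We show that the quadratic equations of $Z_2$ can be replaced by linear ones.

Fix an immobile point $t_j$. Put $\tau=t-t_j$, $2p=q_j+1$ and $Q(\tau)=\nabla^2f(0,t)\succeq0$. The quadratic equations at $t_j$ say that $\xi'Q\xi=O(\tau^{2p})$. We claim that this holds if and only if there are vector polynomials $v_0(\tau),\dots,v_p(\tau)$, of degree less than $2p$, with

$$\xi=\sum_{l=0}^p\tau^{p-l}v_l+O(\tau^{2p}),\qquad Qv_l=O(\tau^{2l}),\quad l=0,\dots,p.\tag{3.3}$$

Suppose that (3.3) holds. Each term in the expression for $\xi$ is $O(|\tau|^p)$ in the seminorm $(v'Qv)^{1/2}$. Hence so is $\xi$.

For the converse, note that a diagonal entry of $Q$ of least vanishing order divides every entry, since $Q\succeq0$. Repeated completion of squares therefore gives a matrix $U(\tau)$, analytic and invertible near $0$, with $U'QU=\operatorname{diag}(\Delta_i)$. Each $\Delta_i$ is nonnegative, so it has an even order $2\kappa_i\le\infty$. Put $l_i=\min(\kappa_i,p)$.

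Expand $\xi=\sum_iu_i(\tau)U_i(\tau)$ in the columns of $U$. From $\sum_i\Delta_iu_i^2=O(\tau^{2p})$ we get $u_i=O(\tau^{p-l_i})$. Also $QU_i=O(\tau^{2l_i})$. The vectors $v_l=\tau^{l-p}\sum_{i:\,l_i=l}u_iU_i$, truncated modulo $\tau^{2p}$, satisfy (3.3). This proves the claim.

System (3.3) is linear in $\xi$ and in the coefficients of the $v_l$. It involves only the matrices $\nabla^2h_{js}(0)$, $s\le q_j$. So $Z_2$ is a subspace with a linear description of polynomial size.

Since $Z_k\cap D\ne\emptyset$, the closure of this set is $\{\xi\in Z_k:\xi'\nabla g_j(0)\le0,\ j\in J_A\}$. Farkas' lemma now turns $(S_k)$ into a multiplier rule.

By Motzkin's theorem, $(N_k)$ fails exactly when $\sum_{j\in J_A}\mu_j\nabla g_j(0)-\nu\nabla c(0)\in Z_k^\perp$ for some $\nu\ge0$ and some nonzero $\mu\ge0$. Here $\nu>0$, again because $Z_k\cap D\ne\emptyset$. This gives the next result.

**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold, and let $k\in\{1,2\}$. Then $\Xi_k=Z_k$ is a subspace. Condition $(S_k)$ holds if and only if*

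$$\nabla c(0)+\sum_{j\in J_A}\mu_j\nabla g_j(0)\in Z_k^\perp\quad\text{for some }\mu_j\ge0.\tag{3.4}$$

*Condition $(N_k)$ fails if and only if*

$$\nabla c(0)-\sum_{j\in J_A}\mu_j\nabla g_j(0)\in Z_k^\perp\quad\text{for some }\mu_j\ge0,\ \text{not all zero}.\tag{3.5}$$

*If the values and derivatives up to order $k$ at $0$ of the functions in (2.2) are given as rational numbers, both conditions can be tested in polynomial time by linear programming.*

Multiplier rules of the type (3.4) are familiar in this subject (compare [8–11]). The point of Theorem 3.2 is that no rule of the same order certifies more.

### 3.3 Conditions of the third and higher order

Fix $k\ge3$ and put $r=\lfloor k/2\rfloor+1$, so that

$$3\le r+1\le k<2r.\tag{3.6}$$

We shall use two observations. First, if $N(x)^2$ is a positive semidefinite quadratic form, then

$$\partial_v^2\,N(x)^{2r}\ge2N(x)^{2r-2}N(v)^2.\tag{3.7}$$

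Second, if an admissible $\tilde f$ satisfies (3.1) and $t_j$ is immobile, then

$$\partial_\xi\tilde f(x,t_j)=0,\qquad\partial_\xi^2\tilde f^{(1)}(x,t_j)=0\qquad\text{for all }x.\tag{3.8}$$

Indeed, $h=\tilde f(\cdot,t_j)$ is convex and vanishes on $\mathbb R\xi$. So $h(x+\sigma\xi)\le(1-\theta)h(x/(1-\theta))$ for $0<\theta<1$. Letting $\theta\to0$ gives $h(x+\sigma\xi)\le h(x)$ for all $x$ and $\sigma$, which proves the first identity. The nonnegative function $t\mapsto\partial^2_\xi\tilde f(x,t)$ then vanishes at the interior point $t_j$. So does its derivative, which is the second identity.

#### 3.3.1 Two constructions

Let $A_1,\dots,A_e$ be quadratic forms on $\mathbb R^m$, where $e\ge1$, and suppose that

$$V=\{z\in\mathbb R^m:\ z_1>0,\ A_1(z)=\dots=A_e(z)=0\}\ne\emptyset.\tag{3.9}$$

Take $T=[-1,1]$. For each ray of $V$ we build a problem whose feasible set lies on the corresponding line. All these problems will have the same Taylor polynomial and the same immobility orders.

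**I. One immobile point of order one.** Write $x=(z,y)\in\mathbb R^m\times\mathbb R^e$ and $R(x)=\sum_iy_i^{r-1}A_i(z)$. For $\xi=(\zeta,0)$ with $\zeta\in V$, and for $M>0$, put

$$F_\xi(x,t)=|y|^2+tR(x)+t^2\big(|x|^2-z_1-t^2\big)+M\big(|x_\perp|^{2r}+t^2|x|^{2r}\big).\tag{3.10}$$

By (3.6), its Taylor polynomial $P_k$ consists of the first three terms. It depends on neither $\xi$ nor $M$.

We check convexity. For $v=(u,\eta)$, the derivative $\partial_v^2R(x)$ equals $2\sum_iy_i^{r-1}A_i(u)$ plus terms that contain a factor $\eta_i$. We have $|y|\le|x_\perp|$. Also $A_i(u)=O(|v||v_\perp|)$, because $A_i(\zeta)=0$. So there is a constant $K$ with

$$|t\,\partial_v^2R(x)|\le K(a_1b_1+a_2b_2),$$

where

$$a_1=|t||v|,\quad b_1=|x_\perp|^{r-1}|v_\perp|,\qquad a_2=|\eta|,\quad b_2=|t||x|^{r-1}|v|.$$

By (3.7),

$$\partial_v^2F_\xi\ge\sum_{i=1}^2\big(2a_i^2-Ka_ib_i+2Mb_i^2\big).$$

Thus $F_\xi$ is admissible once $M\ge K^2/16$.

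Fix one such $\xi$ and let $f=F_\xi$. Since $f(0,t)=-t^4$, the only active point is $t=0$. The constraint at $t=0$ forces $X\subset\mathbb R\xi$. On this line,

$$f(\sigma\xi,t)=t^2\big(\sigma^2|\xi|^2-\sigma\zeta_1-t^2+M\sigma^{2r}|\xi|^{2r}\big).\tag{3.11}$$

The bracket is negative on $T$ for small $\sigma>0$. Hence $q(0)=1$, $w=t^2$ and $D=\{(z,y):z_1>0\}$. The family (3.10) shows that $V\times\{0\}\subset\Xi_k\cap D$.

Conversely, let $\chi=(\zeta,\eta)\in\Xi_k\cap D$, with a function $\tilde f$ as in (3.1). Since $\chi\in Z_2$ and $P_2(x,0)=|y|^2$, we have $\eta=0$. The homogeneous part of degree $r+1$ of $\tilde f^{(1)}(\cdot,0)$ is $R$. So (3.8) gives

$$0=\partial_\chi^2R(x)=2\sum_iy_i^{r-1}A_i(\zeta)\qquad\text{for all }y.$$

As $r\ge2$, this forces $\zeta\in V$. Therefore $\Xi_k\cap D=V\times\{0\}$.

**II. A construction that does not use (3.8).** Now let $x=z\in\mathbb R^m$, and put

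$$\omega=t^e,\qquad R_t(x)=z_1^{r-1}\sum_{i=1}^et^{i-1}A_i(z).$$

For $\xi=\zeta\in V$, let $N(x)^2=|x_\perp|^2+\omega^2|x|^2$ and

$$G_\xi(x,t)=\omega^{2r-1}R_t(x)+\omega^{2r}\big(|x|^2-z_1-t^2\big)+MN(x)^{2r}.\tag{3.12}$$

Again $P_k$ is obtained by deleting the last term.

The form $R_t$ has degree $r+1$ and vanishes at $\xi$. Its polar form therefore vanishes when all arguments lie in $\mathbb R\xi$. Replacing the arguments one at a time by their projections onto $\mathbb R\xi$ gives, uniformly in $t\in T$,

$$|\partial_v^2R_t(x)|\le\tfrac K2\big(|x_\perp||x|^{r-2}|v|^2+|x|^{r-1}|v_\perp||v|\big)$$

for some $K$.

Put $a=|\omega|^r|v|$ and $b=N(x)^{r-1}N(v)$. Both $|x_\perp|$ and $|\omega||x|$ are at most $N(x)$, and likewise for $v$. So $|\omega^{2r-1}\partial_v^2R_t|\le Kab$. By (3.7), $\partial_v^2G_\xi\ge2a^2-Kab+2Mb^2$, which is nonnegative for $M\ge K^2/16$.

Let $f$ be one of these functions. As before, $t=0$ is the only active point and $X\subset\mathbb R\xi$. Formula (3.11) holds with the factor $t^2$ in front replaced by $\omega^{2r}$. Hence $w=\omega^{2r}$, $D=\{z:z_1>0\}$ and $V\subset\Xi_k\cap D$.

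Conversely, let $\chi\in Z_k\cap D$. The coefficient of $\sigma^{r+1}$ in $P_k(\sigma\chi,t)$ is $\omega^{2r-1}R_t(\chi)$. So $t^e$ divides $R_t(\chi)$, which has degree less than $e$ in $t$. Thus every $A_i(\chi)$ is zero, and $\chi\in V$.

The two constructions establish the following theorem.

**Theorem 3.3** *Let $k\ge3$, and let $V$ be any nonempty cone of the form (3.9). There are admissible polynomials $f$ on $T=[-1,1]$ that satisfy Assumptions 2.1 and 2.2, have $t=0$ as their only active point, and satisfy respectively*

(a) *$n=m+e$, $\ q(0)=1$, $\ \Xi_k\cap D=V\times\{0\}$;*

(b) *$n=m$, $\ q(0)=2re-1$, $\ \Xi_k\cap D=Z_k\cap D=V$.*

#### 3.3.2 Lower bounds

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to real solvability of polynomial equations and inequalities with rational coefficients. It contains NP, and $\forall\mathbb R$ is the class of complements. We use two published results.

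- Real solvability of a system of equations of degree at most two with integer coefficients is $\exists\mathbb R$-complete (see [14]).
- The cone of nonnegative polynomials of degree at most six in two variables is not a spectrahedral shadow, that is, not a projection of the solution set of a linear matrix inequality (Scheiderer [15]).

Let $p_1=\dots=p_{e-1}=0$ be a system of degree at most two, with integer coefficients, in the variables $z_3,\dots,z_m$. Define the quadratic forms

$$A_i(z)=z_2^2\,p_i(z_3/z_2,\dots,z_m/z_2)\quad(i<e),\qquad A_e(z)=z_2(z_2-z_1).$$

The cone $V$ contains $\zeta=(1,0,\dots,0)'$. On $V$ we have $z_2=0$ or $z_2=z_1$. The second case occurs if and only if the system is solvable.

Take $f$ from (3.10) with this $\zeta$. For $K$ one can take the sum of the absolute values of the coefficients of the $A_i$, times an integer that depends only on $r$. So, for fixed $k$, the polynomial $f$ can be written down in polynomial time. By Theorems 3.1 and 3.3:

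- for $c=z_1-2z_2$, condition $(S_k)$ holds if and only if the system is unsolvable;
- for $c=2z_2-z_1$, condition $(N_k)$ holds if and only if the system is solvable.

For a bound that needs no complexity assumption, let $m=28$. Index the coordinates of $z$ by the exponents $\alpha$ of the monomials of degree at most six in two variables, with the constant monomial first. Use all forms $z_\alpha z_\beta-z_\gamma z_\delta$ with $\alpha+\beta=\gamma+\delta$.

Induction on $|\alpha|$ shows that $V$ consists of the positive multiples of the vectors $(u^\alpha)_\alpha$, $u\in\mathbb R^2$. In construction I, a linear objective with $z$-coefficients $a_\alpha$ then satisfies $(S_k)$ exactly when $\sum_\alpha a_\alpha u^\alpha\ge0$ on $\mathbb R^2$. Since projections of spectrahedral shadows are spectrahedral shadows, we obtain the main result.

**Theorem 3.4** *Fix $k\ge3$. Consider problems (2.1) on $T=[-1,1]$ with linear $c$ and admissible polynomial $f$, in which $x^0=0$ is feasible and its only active point is $t=0$, with $q(0)=1$.*

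1. *For rational data, testing $(N_k)$ is $\exists\mathbb R$-hard and testing $(S_k)$ is $\forall\mathbb R$-hard. Unless $\mathrm P=\mathrm{NP}$, no necessary or sufficient condition of order $k$ that can be tested in polynomial time is best possible.*
2. *For some such $f$, the cone of gradients $\nabla c(0)$ for which $(S_k)$ holds is not a spectrahedral shadow.*

Part 2 excludes every description of $(S_k)$ by linear equations and linear matrix inequalities in $\nabla c(0)$ and finitely many multipliers. For $k\le2$ the same cone is polyhedral, by (3.4).

**Remark 3.2** The lower bounds do not depend on analyticity if higher immobility orders are allowed. Take construction II, and define equivalence among all convex problems with $C^\infty$ data. Part I of Section 3.1 still gives (3.2), with $Z_k$ in place of $\Xi_k$. Since $Z_k\cap D=\Xi_k\cap D$ here, $(S_k)$ and $(N_k)$ keep their truth values.

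**Remark 3.3** The continuum of constraints is essential to Theorem 3.3. Let $h$ be a single convex analytic function with $h(0)=0$ and Taylor polynomial $P$. Some convex analytic function with Taylor polynomial $P$ vanishes on $\mathbb R\xi$ if and only if $\partial_\xi P\equiv0$. Necessity follows as in (3.8), and for sufficiency one takes $h(x_\perp)$. So, for finitely many constraints, the analogue of $\Xi_k$ is a subspace for every $k$.

### 3.4 Third order conditions for immobility order one

We now prove a matching upper bound on a class that contains the examples (3.10) with $k=3$. Suppose that every immobile point has order one and that, for some $\varepsilon>0$,

$$v'\nabla^2f(0,t)v\ge\varepsilon\,w(t)|v|^2,\qquad t\in T,\ v\in\mathbb R^n.\tag{3.13}$$

For each immobile $t_j$, put $H_j=\ker\nabla^2h_{j0}(0)$ and consider the equations

$$d^3h_{j0}(0)[\xi,\cdot,\cdot]=0,\qquad d^3h_{j1}(0)[\xi,v,v]=0\ \ (v\in H_j),\qquad d^3h_{j1}(0)[\xi,\xi,\cdot]=0.\tag{3.14}$$

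**I. Every $\xi\in\Xi_3$ satisfies (3.14).** The first and third equations follow from (3.8). Let $v\in H_j$. By (3.8), $\partial_v^2\tilde f(\sigma\xi,t_j)=\partial_v^2\tilde f(0,t_j)=0$. Since $\partial_v^2\tilde f\ge0$, we get $\partial_v^2\tilde f^{(1)}(\sigma\xi,t_j)=0$ for all $\sigma$. Differentiation in $\sigma$ gives the second equation.

**II. Every $\xi\in Z_2$ that satisfies (3.14) lies in $\Xi_3$.** The function

$$\tilde f=P_3+M\big(|x_\perp|^4+w(t)|x|^4\big)$$

satisfies (3.1), so only its convexity is in question. Write

$$Q_t(v)=\partial_v^2f(0,t),\qquad C_t=d^3f(0,t),\qquad B=|x_\perp||v_\perp|+w(t)^{1/2}|x||v|.$$

By (3.7), $\partial_v^2\tilde f\ge Q_t(v)+C_t[x,v,v]+MB^2$. This is nonnegative for large $M$, provided that

$$|C_t[x,v,v]|\lesssim Q_t(v)^{1/2}B.\tag{3.15}$$

Here $\lesssim$ allows a constant factor independent of $x,v,t$.

Away from the immobile points, (3.15) follows from (3.13). Near an immobile $t_j$, put $\tau=t-t_j$ and $\delta=\operatorname{dist}(v,H_j)$, and expand

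$$Q_t=Q^0+\tau Q^1+O(\tau^2),\qquad C_t=C^0+\tau C^1+O(\tau^2).$$

For $v\in H_j$, the nonnegative function $\partial_v^2f$ vanishes at $(0,t_j)$. Hence $Q^1$ and $C^0[x,\cdot,\cdot]$ vanish on $H_j$. A quadratic form that vanishes on a subspace $H$ is $O(|v|\operatorname{dist}(v,H))$. Therefore

$$\delta^2\lesssim Q^0(v)\lesssim Q_t(v)+|\tau||v|\delta+\tau^2|v|^2 .$$

Together with (3.13), this gives $\rho:=\delta+|\tau||v|\lesssim Q_t(v)^{1/2}$.

Since $\xi\in Z_2$, we have $\xi\in H_j$, so $\operatorname{dist}(v_\perp,H_j)=\delta$. The three equations (3.14) give, in turn,

$$|C^0[x,v,v]|=|C^0[x_\perp,v_\perp,v_\perp]|\lesssim|x_\perp||v_\perp|\delta,$$

$$|\tau C^1[x-x_\perp,v,v]|\lesssim|\tau||x||v|\delta,$$

$$|\tau C^1[x_\perp,v,v]|\lesssim|\tau||x_\perp||v_\perp||v|.$$

Each of these terms, and also the remainder $O(\tau^2|x||v|^2)$, is $\lesssim\rho B$. This proves (3.15).

The description of $\Xi_3$ just obtained consists of polynomially many linear and quadratic equations. Combining it with Theorem 3.1 and the reduction in Section 3.3.2 gives the following theorem.

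**Theorem 3.5** *Let Assumptions 2.1, 2.2 and (3.13) hold, and let all immobile points have order one. Then $\Xi_3$ is the set of $\xi\in Z_2$ that satisfy (3.14) at every immobile point. On this class, with the values and derivatives up to order three at $0$ of the functions in (2.2) given as rational numbers, testing $(N_3)$ is $\exists\mathbb R$-complete and testing $(S_3)$ is $\forall\mathbb R$-complete.*

## 4 Comparison with known optimality conditions for SIP problems

We begin with necessary conditions. It was observed in [9] that the classical first and second order conditions for (2.2) hold at every feasible point with a finite active set. The same obstruction occurs at every order.

Each function $f(\cdot,t_j)$, $j\in I$, is a constraint function of (2.2), either as $h_{j0}$ or as $g_j$. Add $|x|^{2k}$ to each of them. The derivatives up to order $k$ at $0$ do not change. By (2.3), the only feasible point of the new NLP problem is $0$, so it is optimal there. This has the following consequence.

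**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold. Consider a necessary optimality condition that is valid for all analytic NLP problems and depends only on the derivatives up to some fixed order at the tested point. Then this condition holds for (2.2) at $x^0$, whether or not $x^0$ is optimal.*

Theorem 4.1 covers [9, Theorem 3.3], which is based on Arutyunov's conditions [3] and is presented in [9] as not trivially satisfied. One can also see this directly. The numbers $\gamma_j$ of (F3), with zero weight on the objective, form a multiplier whose Lagrangian is convex. Its Hessian has no negative eigenvalues, so both assertions of that theorem hold automatically.

The same limitation applies to necessary conditions imported from higher order theories such as [6], as proposed in [9, Remarks 3.1 and 3.3], whenever their hypotheses and conclusions involve only derivatives of bounded order at $x^0$. Condition $(N_k)$ avoids it by using the fact that the immobility orders are attained at feasible points.

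**Example 4.1.** Let $n=1$, $T=[-1,1]$, $c(x)=-x$ and $f(x,t)=-t^2x-t^4$. Then $X=[0,\infty)$, $q(0)=1$, $Z_1=\mathbb R$ and $D=(0,\infty)$. Condition $(N_1)$ rejects $x^0=0$. No condition covered by Theorem 4.1 does so.

We turn to sufficient conditions. Theorem 3.4 of [9] gives two of them. Condition A is the Karush–Kuhn–Tucker condition for the constraints $f(x,t_j)\le0$. Condition B requires that (2.2) have Fritz John multipliers and that, for each nonzero critical direction, one of them make the Hessian of the Lagrangian positive in that direction.

Both have order at most two, so each implies $(S_2)$. The point certified by B in [9, Example 3.1] already satisfies $(S_1)$: there $Z_1=\{\xi:\xi_2+\xi_3=0\}$ and $\nabla c=(0,2,2,0)'$. The next two examples show that $(S_2)$ certifies more points than A and B together and, unless $\mathrm P=\mathrm{NP}$, is easier to test.

**Example 4.2.** Let $T=[-1,1]$, $c(x)=x_1+x_2^2$ and $f(x,t)=x_1^2-t^2$. Then $Z_2=\{\xi:\xi_1=0\}$, and $(S_2)$ holds. Every multiplier gives zero weight to the objective. So A fails, and B fails in the critical direction $(0,1)'$.

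**Example 4.3.** Let $A_1,\dots,A_e$ be quadratic forms in $z\in\mathbb R^m$, with $A_e=0$. Choose $M>0$ so that every $A_j+M|z|^2$ is convex. For $x=(z,y)$, $y\in\mathbb R$, put

$$\phi_0=y^2,\qquad \phi_j=y+A_j(z)+M|z|^2\quad(1\le j\le e).$$

Let $\ell_0,\dots,\ell_e$ be the Lagrange basis polynomials for the nodes $0,\dots,e$. Take

$$c=y,\qquad f(x,t)=\sum_{j=0}^e\ell_j(t)^2\phi_j(x)-\prod_{j=0}^e(t-j)^2,\qquad T=[-1,e+1].$$

Then $X=\{0\}$, each node has immobility order one, and $J_A=\emptyset$. Also $h_{j0}=\phi_j$, and $h_{j1}$ is a multiple of $\phi_j$. Condition $(S_1)$ holds and A fails.

The critical directions are the vectors $(z,0)$. On them the Hessians of the Lagrangian take the values

$$2\sum_{j\ge1}\nu_jA_j(z)-2\lambda_0M|z|^2,\qquad\text{where }\ \sum_{j\ge1}\nu_j=-\lambda_0\le0.$$

Since $A_e=0$, condition B holds exactly when the $A_j$ have no common nonzero root. The forms $z_i^2-z_1^2$ and $(\sum_ia_iz_i)^2$ encode the NP-complete partition problem. Thus testing "A or B" is coNP-hard.

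## 5 Conclusion

For analytic convex SIP problems that satisfy Assumptions 2.1 and 2.2, the first and second order conditions of [9] can be improved exactly as far as the linear tests (3.4) and (3.5). At every higher order, the best conditions are at least as hard as real polynomial solvability, and the best sufficient condition has in general no semidefinite form.

These lower bounds concern what derivatives of a fixed order imply. They do not say that optimality itself is hard to decide in our examples, where derivatives of order $2r>k$ reveal the feasible line. They are therefore consistent with exact criteria such as those of [5, 8, 10].

We have proved a matching upper bound only under the hypotheses of Theorem 3.5. An explicit description of $\Xi_3$ for higher immobility orders, and of $\Xi_k$ for $k\ge4$, remains open.
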